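# Likelihood ratio asymptotics for mixtures of experts with many covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much a mixture of experts overfits when the number $d$ of covariates grows with the sample size $n$. The model has softmax gates, a fixed number of Gaussian linear experts and bounded parameters. It contains the true density, and the covariates are Gaussian. If $d\to\infty$ and $d/n\to0$, the likelihood ratio test statistic (LRTS) divided by $d$ converges in probability to a constant. This constant is the largest squared ground state energy in a family of spherical spin glasses with vector spins and non-convex interactions. We prove a variational formula for these energies.

When the true experts are distinct and lie in the interior of a box-constrained parameter set, more can be said. If fewer than twice the true number of experts are fitted, every redundant parameter counts exactly twice, to first order. If two experts are fitted to one, it counts more than twice, and AIC overfits with probability tending to one.

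**keyword** Mixture of experts, likelihood ratio, growing dimension, model selection, spherical spin glass

## 1 Introduction

A mixture of experts (ME, Jacobs et al. [11]) combines several regressions with weights that vary with the input $x\in\mathbb R^d$. With softmax gates and Gaussian linear experts, its conditional density is
$$g_\phi(y|x)=\sum_{j=1}^p\pi_j(x)\,\mathcal N(y;\,b_j+\theta_j^Tx,\,v_j),\qquad \pi_j(x)=\frac{e^{a_j+\nu_j^Tx}}{\sum_{l}e^{a_l+\nu_l^Tx}} .$$
To choose $p$, one needs to know how much likelihood is gained by redundant experts. In a regular model, the LRTS is about the number of parameters, and this persists when that number grows slowly enough (Portnoy [22]). An overfitted ME is not identifiable, so this count does not apply.

Building on Gassiat [9] and Liu and Shao [14], Olteanu and Rynkiewicz [19] showed that the LRTS of an ME can diverge when gates may vanish. Under further assumptions, they described its limit as the supremum of a Gaussian process indexed by limit scores. This description does not give the size of the supremum, which is what a penalty must exceed when covariates are numerous. For ordinary mixtures in fixed dimension, minimal penalties are known in order of magnitude (Gassiat and van Handel [10]). Recent sufficient conditions on penalties are given in [16, 18]. Sharp high-dimensional constants are available for unidentifiable linear networks, through random matrices (Fukumizu [8]). We know of none for gated mixtures.

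We compute the limit of the LRTS divided by $d$, for any fixed true and fitted numbers of experts, under a Gaussian design and bounded parameters. The result holds in the whole range $d\to\infty$, $d=o(n)$. It needs no linear independence of the derivatives of the experts, a condition that fails for Gaussian experts with unknown variances.

The problem reduces to the maximum of an isotropic Gaussian field over orthonormal $k$-frames. For $k=1$, this maximum is given by the Crisanti–Sommers formula [7, 23, 5] at zero temperature [6, 12]. Ko [13] treated frames with convex interactions. Chen and Mourrat [4] recently treated non-convex multi-species spherical models, where the covariance involves only the overlap of each vector with its own replica. Our fields are not convex, and they also involve cross overlaps, because gates and experts share the covariates. We therefore prove the formula in this generality. The strategy comes from Mourrat [17], Chen and Mourrat [3] and Chen, Issa and Mourrat [2], and rests on the theorems of Panchenko [20, 21].

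Section 2 states this formula and applies it to two experts. Section 3 gives the general results. Their proofs are in the appendices.

## 2 The model and a two-expert example

Let $(X_i,Y_i)_{i\le n}$ be independent, with $X_i\sim\mathcal N(0,I_d)$ and conditional density $g^0$. Put $k=2p$ and write $\phi=(\omega,V)$. Here $\omega=(a_j,b_j,v_j)_{j\le p}$, and the columns of the $d\times k$ matrix $V$ are the slopes $\nu_j,\theta_j$. The parameter set is
$$\Phi_d=\{(\omega,V):(\omega,V^TV)\in K\},$$
where $K$ is a fixed compact set on which the variances are positive. We assume $g^0=g_{\phi^0}$ with $\phi^0\in\Phi_d$. The LRTS is
$$2\lambda_n=2\sup_{\phi\in\Phi_d}\sum_{i=1}^n\log\frac{g_\phi(Y_i|X_i)}{g^0(Y_i|X_i)} .$$

After a rotation, $g^0$ depends only on the first $k$ covariates. Write $X=(X',X'')\in\mathbb R^k\times\mathbb R^N$, where $N=d-k\ge k$. Then $\zeta=(X',Y)$ is independent of $X''$. The last $N$ rows of any $V$ are the product of a frame
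$$U\in\mathcal U_N=\{U\in\mathbb R^{N\times k}:U^TU=I\}$$
and a $k\times k$ matrix. Let $\ell_\phi=\log(g_\phi/g^0)$ in the model with $2k$ covariates. We obtain
$$\lambda_n=\sup_{\phi\in\Phi_{2k}}\ \sup_{U\in\mathcal U_N}\ \sum_{i=1}^n\ell_\phi(\zeta_i,U^TX_i'').\tag{1}$$

Let $G\sim\mathcal N(0,I_k)$ be independent of $\zeta$, and let $\mu$ be the law of $(\zeta,G)$. For functions, $\|\cdot\|$ is the norm of $L^2(\mu)$. The set $\mathcal D$ of *limit scores* consists of the $L^2(\mu)$-limits of $\ell_\phi/\|\ell_\phi\|$ as $0<\|\ell_\phi\|\to0$ with $\phi\in\Phi_{2k}$. It does not depend on $d$.

### 2.1 The energy of a score

In (1), each score $f$ comes with all its rotated copies $f_U=f(\zeta,U^TX'')$. We need the maximum of the corresponding Gaussian process.

Let $f(\zeta,G)$ and its first two derivatives in $G$ be square integrable. Define
$$\xi_f(Q)=E\,f(\zeta,G)f(\zeta,G'),\qquad \Gamma_f=E\,\nabla_Gf\,\nabla_Gf^T,$$
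where $G,G'$ are jointly Gaussian standard vectors, independent of $\zeta$, with $EGG'^T=Q$. Thus $Ef_Uf_{U'}=\xi_f(U^TU')$.

A *scheme* consists of an integer $r\geq1$, numbers $0<m_1<\dots<m_r$, symmetric matrices $0=Q_0\preceq\dots\preceq Q_r=I$, and a matrix $L_r\succ0$. Put $L_{j-1}=L_j+m_j(Q_j-Q_{j-1})$ and
$$2\mathcal Q_f=\operatorname{tr}(\Gamma_fL_r)+\sum_{j=1}^rm_j\big(\xi_f(Q_j)-\xi_f(Q_{j-1})\big)+\sum_{j=1}^r\frac1{m_j}\log\frac{\det L_{j-1}}{\det L_j}.\tag{2}$$
The *energy* $\mathcal E(f)$ is the infimum of $\mathcal Q_f$ over all schemes.

**Theorem 1 :** *Let $W$ be a centered Gaussian process on $\mathcal U_N$ with covariance $\xi_f(U^TU')$. Then, for fixed $k$ and $f$,*
$$\lim_{N\to\infty}N^{-1/2}\,E\sup_{U}W(U)=\mathcal E(f).$$

In particular, $\mathcal E$ is positively homogeneous, and coordinates of $G$ that $f$ does not use may be dropped.

Two bounds will allow us to evaluate $\mathcal E$. Taking $r=1$, letting $m_1\to0$ and optimizing $L_1$ gives
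$$\mathcal E(f)\le\operatorname{tr}\Gamma_f^{1/2}.\tag{3}$$
For a lower bound, set $Q[m]=Q_j$ for $m_j\le m<m_{j+1}$, with $m_0=0$ and $m_{r+1}=\infty$. The first sum in (2) equals $\int_0^\infty(\xi_f(I)-\xi_f(Q[m]))\,dm$. The second equals $\int\operatorname{tr}(L^{-1}dQ)$ along the polygonal line through the $Q_j$, where $L=L_j+m_j(Q_j-Q)$ on the $j$th edge. For $\Lambda\succeq0$ we have $L^{-1}\succeq2\Lambda-\Lambda L\Lambda$. Integrating by parts,
$$2\mathcal Q_f\ge2\operatorname{tr}\Lambda+\operatorname{tr}\big((\Gamma_f-\Lambda^2)L_r\big)+\int_0^\infty\delta_\Lambda(Q[m])\,dm,\tag{4}$$
where $\delta_\Lambda(Q)=\xi_f(I)-\xi_f(Q)-\frac12\operatorname{tr}(\Lambda^2-\Lambda Q\Lambda Q)$.

### 2.2 One expert against two

Let $g^0$ be a single expert and let $p=2$, with the box constraints H-3 stated below. The model has three free slope vectors, so the regular count would give $2\lambda_n\approx3d$.

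Let $\varepsilon$ be the standardized true residual. Give the first expert the gate $\pi(G_1)=1/(1+e^{-\rho G_1})$, for any admissible $\rho>0$. Add $t(c_1G_3\pm c_2G_2)$ to the true mean to form the two experts, and let $t\to0$. By Proposition 9 below, $\mathcal D$ contains
$$\cos\alpha\cdot\varepsilon G_3+\sin\alpha\cdot f,\qquad f=\varepsilon\,h(G_1)G_2,\qquad h=\frac{2\pi-1}{\|2\pi-1\|},$$
for $0\le\alpha\le\pi/2$. The two terms have different Hermite degrees in $G$, so their Gaussian processes are independent. Maximize the second over the first two columns of $U$, and then the first over unit vectors orthogonal to these columns. This gives an energy of at least $\cos\alpha+\sin\alpha\,\mathcal E(f)$. Hence
$$\sup_{s\in\mathcal D}\mathcal E(s)^2\ge1+\mathcal E(f)^2 .$$

**Proposition 2 :** *$\mathcal E(f)>2$.*

**Proof.** Take $k=2$. Let $w_l$, $l\ge1$, be the squared Hermite coefficients of $h$. They sum to one, and $w_l>0$ for some $l\ge2$ because $h$ is bounded. For $0\preceq Q=\left(\begin{smallmatrix}a&b\\b&c\end{smallmatrix}\right)\preceq I$,
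$$\xi_f(Q)=\sum_lw_l(a^lc+la^{l-1}b^2),\qquad\Gamma_f=\operatorname{diag}\Big(\sum_llw_l,\ 1\Big).$$
Thus $\delta_I(Q)=\sum_lw_lT_l$, where
$$T_l=\tfrac12(a-c)^2+c(a-a^l)-b^2(la^{l-1}-1).$$

If $la^{l-1}\le1$, then $T_l\ge0$. Otherwise $l\geq2$, and we put $v=(1-a)(la^{l-1}-1)\ge0$. Since $b^2\le(1-a)(1-c)$ and $a-a^l\ge v$,
$$T_l\ge\tfrac12(a-c)^2+(2c-1)v .$$
Moreover $v\le a-\frac12$, because $la^{l-1}(1-a)\le\frac12$. For $c<\frac12$, this gives $(1-2c)v\le2(\frac12-c)(a-\frac12)\le\frac12(a-c)^2$. So $T_l\ge0$ always, and (4) yields $\mathcal E(f)\ge2$.

Now fix $l\ge2$ with $w_l>0$, and separate the cases $c\ge\frac34$ and $c<\frac34$ in the last display. We find $a_0<1$ and $c_0>0$ such that $\delta_I(Q)\ge c_0(1-a)$ whenever $a\ge a_0$.

Suppose $\mathcal Q_f\to2$ along a sequence of schemes, and write $a[m]=Q[m]_{11}$. By (4),
$$(L_r)_{11}\to0,\qquad\int_{a[m]\ge a_0}(1-a[m])\,dm\to0 .$$
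Also $1-\xi_f(Q)\ge1-\frac12\operatorname{tr}Q^2\ge(1-a)/2$, so the sets $\{m:a[m]<a_0\}$ have bounded length. At a point of the polygonal line with first entry $a$, it follows that
$$L_{11}=(L_r)_{11}+\int_0^\infty\min(1-a,\,1-a[m])\,dm\le o(1)+C(1-a).$$
But then $\int\operatorname{tr}(L^{-1}dQ)\ge\int_0^1da/L_{11}\to\infty$, a contradiction. ∎

## 3 General case

**Assumptions for the convergence of the LRTS**

**H-1** The covariates are $\mathcal N(0,I_d)$, with $d\to\infty$ and $d/n\to0$. The number $p$ of experts is fixed.

**H-2** The set $K$ is compact and semi-algebraic, and the variances are positive on it. Neither $K$ nor the true value $(\omega^0,V^{0T}V^0)\in K$ depends on $d$.

Under H-2 the expected gates are bounded below, as in the convergent example of [19]. Known or equal variances, constant gates and that example itself are all allowed. A general covariance $\Sigma\succ0$ reduces to H-1 if the constraints are placed on $V^T\Sigma V$.

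**Theorem 3 :** *Under H-1 and H-2,*
$$\frac{2\lambda_n}{d}\ \xrightarrow{\ P\ }\ \gamma_p:=\sup_{s\in\mathcal D}\mathcal E(s)^2<\infty,$$
*with $\gamma_p=0$ if $\mathcal D$ is empty.*

To evaluate $\gamma_p$, we use the following special case of H-2.

**H-3** The set $K$ is defined by fixed upper bounds on $|a_j|,|b_j|,|\nu_j|,|\theta_j|$ and fixed positive lower and upper bounds on $v_j$, the same for all experts. The true density has $p_0\le p$ experts with distinct triples $(b_i^0,\theta_i^0,v_i^0)$. Its parameters satisfy the bounds strictly, with a margin larger than $\log p$ for the $a_i^0$.

The margin allows a true expert to be split into copies.

**Theorem 4 :** *Assume H-1, H-2 and H-3.*

1. *If $p_0\le p<2p_0$, then*
$$\gamma_p=(2p_0-1)+4(p-p_0).$$
2. *If $p_0=1$, then $\gamma_1=1$ and $\gamma_2>5$.*

The true model has $2p_0-1$ free slope vectors, and each further expert brings two more. In the first case, the true parameters thus count once and the redundant ones twice, whatever the true parameter and the bounds.

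The model with $p$ experts has $D_p=(2p-1)(d+1)+p$ parameters. Fix $P>p_0$ and $c_n\geq0$. Let $\hat p$ maximize, over $p\le P$, the maximal log-likelihood minus $c_nD_p$. AIC corresponds to $c_n=1$.

**Corollary 5 :** *Assume H-1 to H-3 for $p=P$, use the same bounds for all $p\le P$, and put*
$$c^*=\max_{p_0<p\le P}\frac{\gamma_p-\gamma_{p_0}}{4(p-p_0)} .$$
*If $\liminf c_n>c^*$ and $c_nd/n\to0$, then $\hat p=p_0$ with probability tending to one. If $\limsup c_n<c^*$, then $\hat p>p_0$ with probability tending to one. Finally, $c^*=1$ if $P<2p_0$, and $c^*>1$ if $p_0=1$.*

## 4 Conclusion

**Summary of the findings** With Gaussian covariates and bounded parameters, the overfitting of an ME becomes deterministic to first order when $1\ll d\ll n$. The limit scores still index the answer, as in fixed dimension, but each Gaussian variable is replaced by an energy. Under H-3 and below twice the true order, the answer is a parameter count in which redundant parameters are doubled.

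**Practical consequences** Under the assumptions of Corollary 5, a constant penalty per parameter selects the true number of experts, and no factor $\log n$ is needed. AIC lies exactly at the threshold when $P<2p_0$, and below it when the truth is a single expert. We do not treat fluctuations, which would decide the critical case. Non-Gaussian designs, unbounded gates and $d$ proportional to $n$ are not covered either.

## Appendix A : Proof of Theorem 1

The notation of this appendix is local. Write $A\cdot B=\operatorname{tr}(A^TB)$. The Hermite expansion of $f$ gives $\xi_f(Q)=\sum_lC_l\cdot Q^{\otimes l}$ with $C_l\succeq0$. The term $l=0$ affects neither side of the theorem, and we remove it.

Until A.6, we assume that $\xi=\xi_f$ is a polynomial. On $0\preceq Q\preceq I$, the gradient $\nabla\xi(Q)$ is positive semidefinite and nondecreasing, and $\nabla\xi(I)=\Gamma_f=:\Gamma$.

Let $P_N$ be the uniform law on $S_N=\sqrt N\,\mathcal U_N$. The overlaps of $\sigma^1,\sigma^2,\ldots\in S_N$ are $R_{ll'}=\sigma^{lT}\sigma^{l'}/N$. The field $H_N(\sigma)=\sqrt N\,W(\sigma/\sqrt N)$ has covariance $N\xi(R_{12})$. Put
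$$F_N=N^{-1}E\log\int e^{H_N}dP_N .$$
Brackets $\langle\cdot\rangle$ denote averages over independent replicas from the Gibbs measure under consideration.

A *path* is a bounded nondecreasing map from $[0,1)$ to positive semidefinite matrices. A *step path* $Q$ equals $Q_j$ on $[u_j,u_{j+1})$, where $0=u_0<u_1<\dots<u_{r+1}=1$ and $Q_0=0$. If $Q_r\prec I$, put $D_r=I-Q_r$, $D_{j-1}=D_j+u_j(Q_j-Q_{j-1})$ and
$$2S(Q)=\log\det D_r+\sum_{j=1}^r\frac1{u_j}\log\frac{\det D_{j-1}}{\det D_j}.$$

**Proposition 6** *The sequence $F_N$ converges to the infimum of*
$$\mathcal P(Q)=S(Q)+\tfrac12\xi(I)-\tfrac12\int_0^1\xi(Q(u))\,du$$
*over step paths with $Q_r\prec I$. The infimum may be restricted to $Q_r\preceq(1-c)I$, where $c=(1+2\|\Gamma\|_{op})^{-1}$.*

### A.1 Known results

We use the following facts from [20, Chapter 2] and [21].

**(a)** Let $(w_\alpha)_{\alpha\in\mathbb N^r}$ be the Ruelle cascade with parameters $u_1,\dots,u_r$. Let $X_r$ be a function of independent variables $z_1,\dots,z_r$. Define $X_{j-1}=u_j^{-1}\log E_{z_j}e^{u_jX_j}$, and assume these quantities finite. Attach independent copies of $z_j$ to the nodes of depth $j$, and let $X(\alpha)$ be the value of $X_r$ along the branch $\alpha$.

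Then $\log\sum_\alpha w_\alpha e^{X(\alpha)}-X_0$ is centered, and its variance is bounded in terms of the $u_j$ alone. Indeed, it is a difference of two variables distributed as the logarithm of the mass of the unnormalized cascade. On average, two samples from the weights proportional to $w_\alpha e^{X(\alpha)}$ agree up to depth $j$ with probability $1-u_j$.

**(b)** An overlap array satisfies the Ghirlanda–Guerra identities for a function $\kappa$ if, for every $m\geq2$ and every bounded function $F$ of the first $m$ replicas' overlaps,
$$m\,EF\kappa(R_{1,m+1})=EF\,E\kappa(R_{12})+\sum_{l=2}^mEF\kappa(R_{1l}).$$
Let $\kappa_1,\kappa_2,\dots$ enumerate the finite products of the functions $\lambda^TR^{\circ a}\lambda$, where $\lambda\in\mathbb Q^k$ and $R^{\circ a}$ is an entrywise power, $a\ge1$.

If a limit of overlap arrays satisfies the identities for all $\kappa_i$, then its off-diagonal part has the law of $(Q(T_{ll'}))_{l\neq l'}$ for some path $Q\preceq I$. Here $(T_{ll'})$ is the ultrametric scalar array with uniform entries on $[0,1]$ that satisfies the identities for every $\kappa$. The depths of agreement of samples from a cascade have the law of $(\#\{j\geq1:u_j\le T_{ll'}\})$.

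Ultrametricity and the identities give, for bounded matrix functions $A$ and $Q$,
$$2E[A(T_{13})Q(T_{23})\mid T_{12}=u]=\int_0^uAQ+uA(u)Q(u)+A(u)\int_u^1Q+\Big(\int_u^1A\Big)Q(u).\tag{5}$$

### A.2 The linear model

Let $A$ be a step path with increments $\Delta_j=A_j-A_{j-1}$. Let $z(\alpha)\in\mathbb R^{N\times k}$ be the sum along $\alpha$ of independent matrices, whose rows at depth $j$ are independent $\mathcal N(0,\Delta_j)$. Put
$$\Psi_N(A)=\frac1NE\log\sum_\alpha w_\alpha\int e^{z(\alpha)\cdot\sigma}dP_N-\frac12\operatorname{tr}A_r .$$
Gaussian interpolation and (a) give $|\Psi_N(A)-\Psi_N(A')|\le C\int|A-A'|$, with $C$ independent of $N$. This extends $\Psi_N$ to all paths.

For a step path $Q\prec I$, let $A^Q$ be the step path with increments $(D_j^{-1}-D_{j-1}^{-1})/u_j$.

**Proposition 7** *Fix a step path $Q\prec I$. For all step paths $A$ on the same subdivision,*
$$\Psi_N(A)\le S(Q)-\tfrac12\int A\cdot Q+C_QN^{-1/2}(1+\operatorname{tr}A_r).$$
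*Moreover, $\Psi_N(A^Q)\to S(Q)-\frac12\int A^Q\cdot Q$.*

**Proof.** Let $X(z)=\log\int e^{z\cdot\sigma}dP_N$. For $B\succ0$, let
$$X^B(z)=\tfrac N2(\operatorname{tr}B-k-\log\det B)+\tfrac12\operatorname{tr}(zB^{-1}z^T).$$
Write a standard Gaussian $N\times k$ matrix as $Z=\sigma J$, with $J=(Z^TZ/N)^{1/2}$ independent of $\sigma\sim P_N$. If $J\succeq I$, then $J^{-1}$ is a convex combination of orthogonal matrices. Convexity and invariance then give $\int e^{z\cdot\sigma J}dP_N\ge e^{X(z)}$.

Restrict the Gaussian integral $Ee^{z\cdot Z-(B-I)\cdot Z^TZ/2}$ to the event $I\preceq J^2\preceq(1+N^{-1/2})I$. The probability of this event is bounded below, by the central limit theorem. We get
$$X\le X^B+C\sqrt N(1+|B|).\tag{6}$$

Choose $B_0=D_0^{-1}$, $B_j=B_{j-1}+u_j\Delta_j$ and $B=B_r$. In the recursion (a) for $X^B$, step $j$ replaces $B_j^{-1}$ by $B_{j-1}^{-1}$ in the quadratic form. It also adds $\frac N{2u_j}\log(\det B_j/\det B_{j-1})$. Since $I-\int_{u_j}^1Q=D_j+u_jQ_j$, summation by parts gives
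$$\operatorname{tr}B_r-\operatorname{tr}A_r+\int A\cdot Q=B_r\cdot D_r+\sum_{j=1}^r\frac{B_{j-1}\cdot D_{j-1}-B_j\cdot D_j}{u_j}.$$
Put $\varphi_j=B_j\cdot D_j-k-\log\det(B_jD_j)$. Then $\varphi_j\ge0$ and $\varphi_0=0$, and
$$\frac{X_0^B}N-\frac12\operatorname{tr}A_r=S(Q)-\frac12\int A\cdot Q-\frac12\sum_{j=1}^r\Big(\frac1{u_j}-\frac1{u_{j+1}}\Big)\varphi_j .$$
Together with (6), this proves the inequality.

If $A=A^Q$, then $B_j=D_j^{-1}$ and all $\varphi_j$ vanish. Let $E^*$ be the expectation under the density $\prod_je^{u_j(X_j^B-X_{j-1}^B)}$. Jensen's inequality at each level gives $X_0-X_0^B\ge E^*(X-X^B)$.

Under $E^*$, the rows of $(z_1+\dots+z_j)B_j^{-1}$ are independent Gaussian martingales. Their increments have covariances $B_{j-1}^{-1}\Delta_jB_j^{-1}=Q_j-Q_{j-1}$. Hence $z=z_1+\dots+z_r$ satisfies $z^Tz/N\to BQ_rB=B^2-B$.

For such $z$, change the law of $Z$ to that of $zB^{-1}+ZB^{-1/2}$. The relative entropy is $\frac N2\log\det B+o(N)$. Under the new law, $J\to I$ and $z\cdot\sigma/N\to\operatorname{tr}B-k$. The Gibbs variational inequality therefore gives $X(z)\ge X^B(z)-o(N)$. Since $X\ge0$ and $X^B/N$ is uniformly integrable, $E^*(X-X^B)\ge-o(N)$. ∎

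### A.3 A perturbation

Multiply $\kappa_i$ by a positive constant so that its $C^1$ norm on the contractions is at most $4^{-i}$. Let $h_i$ be independent Gaussian fields with covariances $\kappa_i(R_{12})$. For $x\in[0,2]^N$, put $h_x=N^{3/8}\sum_{i\le N}x_ih_i$.

Add $h_x$ to an independent Hamiltonian, which may also depend on $\alpha$. Let $\varphi(x)$ be the resulting log-partition function. The perturbation changes its mean by $O(N^{3/4})$. Consider
$$E\varphi(x)-N^{3/4}|x-\mathbf 1|^2.\tag{7}$$
Gaussian integration by parts gives $0\le\partial_iE\varphi\le4^{1-i}N^{3/4}$. Hence a maximizer of (7) satisfies $0\le x_i-1\le2\cdot4^{-i}$.

**Proposition 8** *Suppose that $\operatorname{Var}\varphi=O(N)$ uniformly on $[0,2]^N$, and that $x\in[1,\frac32]^N$ maximizes (7) up to $O(\sqrt N)$. Then every limit of the overlap array at $x$ has the form described in (b).*

**Proof.** Fix $i$. Let $t=N^{-1/8}$ and $\tilde h=N^{3/8}h_i-2N^{3/4}(x_i-1)$. Comparing $x$ with $x\pm te_i$ gives $E\log\langle e^{\pm t\tilde h}\rangle\le C\sqrt N$. These two logarithms have standard deviation $O(\sqrt N)$. Since
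$$t\langle|\tilde h|\rangle\le\log2+\max_\pm\log\langle e^{\pm t\tilde h}\rangle,$$
we get $E\langle|\tilde h|\rangle=O(N^{5/8})$. Integrate by parts in $E\langle F\tilde h(\sigma^1)\rangle$ and in $E\langle\tilde h\rangle$, and divide by $x_iN^{3/4}$. The Ghirlanda–Guerra identities for $\kappa_i$ follow in the limit. ∎

### A.4 Upper bound in Proposition 6

Fix a step path $Q\prec I$, a number $\epsilon>0$ and $C_0>\operatorname{tr}\Gamma$. Let $t\in[0,1]$, and let $A$ be a step path on the subdivision of $Q$. Define
$$\begin{aligned}\mathcal G(t,A,x)={}&\frac1NE\log\sum_\alpha w_\alpha\int e^{\sqrt tH_N+z(\alpha)\cdot\sigma+h_x}dP_N-\frac12\operatorname{tr}A_r+\frac12\int A\cdot Q\\&-\frac t2\Big(\xi(I)-\int\xi(Q)\Big)-\epsilon\operatorname{tr}A_r-C_0\epsilon t-N^{-1/4}|x-\mathbf 1|^2 .\end{aligned}$$
By Jensen's inequality and Proposition 7, $\mathcal G\le C-\frac\epsilon2\operatorname{tr}A_r$ for large $N$. Its maximum is therefore attained, with $A$ bounded uniformly in $N$.

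We show that $t=0$ at a maximizer when $N$ is large. Suppose instead that $t>0$ along a subsequence. Apply (a) conditionally on $H_N$ and $h_x$, and then Gaussian concentration. This shows that the log-partition function has variance $O(N)$. By Proposition 8, we may assume that $R_{12}$ converges in law to $\tilde Q(T_{12})$ for a path $\tilde Q$.

The derivative of $\mathcal G$ in $t$ is nonnegative at the maximizer. In the limit, this gives
$$\int\xi(Q)-\int\xi(\tilde Q)\ge2C_0\epsilon.\tag{8}$$
Increasing $\Delta_j$ in a direction $B\succeq0$ cannot increase $\mathcal G$. Hence
$$\int_{u_j}^1B\cdot Q\le E\big\langle(B\cdot R_{12})\,1\{\alpha^1,\alpha^2\text{ agree to depth }j\}\big\rangle+2\epsilon\operatorname{tr}B .$$
The event has probability $1-u_j$, and $B\cdot\tilde Q$ is nondecreasing. The expectation therefore has upper limit at most $\int_{u_j}^1B\cdot\tilde Q$. Thus
$$\int_u^1(Q-\tilde Q)\preceq2\epsilon I\tag{9}$$
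at $u=u_1,\dots,u_{r+1}$. The left side is convex in $u$ on each step and nondecreasing on the first. So (9) holds for all $u$.

Let $B(u)=\int_0^1\nabla\xi\big(sQ(u)+(1-s)\tilde Q(u)\big)ds$. This is a path bounded by $\Gamma$. Integration by parts and (9) give
$$\int\xi(Q)-\int\xi(\tilde Q)=\int B\cdot(Q-\tilde Q)\le2\epsilon\operatorname{tr}\Gamma,$$
which contradicts (8).

The maximum is thus attained at $t=0$, and Proposition 7 gives $\mathcal G(1,0,\mathbf 1)\le S(Q)+o(1)$. Letting $\epsilon\to0$ yields $\limsup F_N\le\mathcal P(Q)$.

### A.5 Lower bound in Proposition 6

**Adding coordinates.** We use the scheme of [1]. Let $a_N(x)=E\log\int e^{H_N+h_x}dP_N$, and let $x^N$ maximize (7) for this system. Extend $x^N$ by ones. The maximum of (7) is $NF_N+o(N)$. Considering its increments gives, for fixed $M\ge k$,
$$\liminf F_N\ge M^{-1}\liminf\big(a_{N+M}(x^N)-a_N(x^N)\big).$$

The measure $P_{N+M}$ is an average of rotations of $P_N\otimes P_M$. By isotropy and concavity of the logarithm, replacing it with $P_N\otimes P_M$ can only decrease $a_{N+M}$.

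Put $\vartheta(R)=R\cdot\nabla\xi(R)-\xi(R)$. If $R$ and $R'$ are overlaps in $S_N$ and $S_M$, then
$$(N+M)\,\xi\Big(\frac{NR+MR'}{N+M}\Big)=N\xi(R)-M\vartheta(R)+M\,\nabla\xi(R)\cdot R'+o(1).$$
The covariance of the perturbation changes by $o(1)$ between the two systems. Both errors are uniform, so by Gaussian interpolation they change expected log-partition functions by $o(1)$.

For large $N$, the function $N\xi-M\vartheta$ is the covariance of a field $H'$. Let the brackets refer to $H'+h_{x^N}$. We obtain
$$a_{N+M}(x^N)-a_N(x^N)\ge E\log\Big\langle\int e^{z(\sigma)\cdot\tau}dP_M(\tau)\Big\rangle-E\log\big\langle e^{\sqrt My(\sigma)}\big\rangle+o(1).\tag{10}$$
Here $z$ and $y$ are Gaussian fields independent of $H'$ and $h$. The rows of $z$ are independent with cross-covariance $\nabla\xi(R_{12})$, and $y$ has covariance $\vartheta(R_{12})$.

Replacing $H_N$ by $H'$ changes (7) by $O(1)$, so Proposition 8 applies. Along a subsequence attaining the lower limit of the increments, the overlaps converge to $Q^M(T_{ll'})$ for a path $Q^M$.

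In (10), replace the brackets by averages over $m$ replicas. This changes the right side by $O(m^{-1/2})$, since the integrands and their inverses have bounded second moments. The result is the expectation of a continuous function of finitely many overlaps. The same approximation applies to a cascade in which each replica receives independent noise that brings its covariances up to $\Gamma$ and $\vartheta(I)$.

We may therefore compute the limit by approximating $Q^M$ with step paths and using (a). With $A^M=\nabla\xi(Q^M)$, the two expectations in (10), divided by $M$, tend to
$$\Psi_M(A^M)+\tfrac12\operatorname{tr}\Gamma\qquad\text{and}\qquad\tfrac12\vartheta(I)-\tfrac12\int\vartheta(Q^M).$$
Consequently,
$$\liminf F_N\ge\Psi_M(A^M)+\tfrac12\int A^M\cdot Q^M+\tfrac12\xi(I)-\tfrac12\int\xi(Q^M).\tag{11}$$

**Dual paths.** For paths $Q\preceq I$ and $A$, let $\hat Q(u)=I-\int_u^1Q$. Call $A$ *dual* to $Q$ if, for some primitive $\hat A$ of $-A$,
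$$\Omega(u):=\hat A(u)\hat Q(u)+u\int_0^uAQ=I\qquad\text{for all }u .$$
This forces $\hat A(1)=I-\int AQ$. Duality is preserved by bounded $L^1$ limits. For any pair of paths we have, almost everywhere,
$$\Omega'=\hat AQ-A\hat Q+uAQ+\int_0^uAQ,\qquad\Omega-u\Omega'=(\hat A+uA)(\hat Q-uQ).\tag{12}$$
We draw three consequences.

*(i) If $A\preceq\Gamma$ is dual to $Q$, then $Q\preceq(1-c)I$.* Let $u\to1$ in (12). The inverse of $I-Q(1^-)$ is $I-\int AQ+A(1^-)$, whose norm is at most $1/c$.

*(ii) A path $Q\preceq(1-c)I$ has at most one dual.* Here $\hat Q-uQ\succeq cI$. By (12), the difference $Z$ of two admissible primitives satisfies $Z=uZ'$, so $Z=uB$ for a constant $B$. The two functions $\Omega$ then differ by $uB\hat Q(0)$, which forces $B=0$.

*(iii) For a step path $Q\prec I$, the path $A^Q$ is dual to $Q$.* On the $j$th step, $\hat Q-uQ=D_j$. Define $\hat A=D_j^{-1}-uA^Q$ there; this is a continuous primitive of $-A^Q$. Then $\Omega-u\Omega'=I$, and $\Omega=I$ on $[0,u_1]$. Hence $\Omega=I$ throughout.

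If $Q\preceq(1-c)I$ in (iii), then $A^Q$ is bounded in terms of $c$ and $k$, since its increments are $D_j^{-1}(Q_j-Q_{j-1})D_{j-1}^{-1}$.

**The path $A^M$ is dual to $Q^M$.** Fix $\sigma^2$ and a $k\times k$ matrix $B$. The vector field
$$v(\sigma^1)=(\sigma^2-\sigma^1R_{12})B$$
is tangent to $S_N$. Its divergence is $-N\operatorname{tr}(R_{12}B)+O(1)$: the tangent directions orthogonal to the columns of $\sigma^1$ contribute $-(N-k)\operatorname{tr}(R_{12}B)$, and the others $O(1)$. The derivative of $R_{12}$ along $v$ is $O(1)$.

Write $H=H'+h_{x^N}$. For smooth $F$, the divergence theorem gives
$$E\big\langle F(R_{12})\big[\partial_vH(\sigma^1)-N\operatorname{tr}(R_{12}B)\big]\big\rangle=O(1).$$
The covariance of $\partial_vH(\sigma^1)$ with $H(\sigma^l)$ is
$$N\operatorname{tr}\big[\nabla\xi(R_{1l})(R_{l2}-R_{l1}R_{12})B\big]+o(N).$$
Gaussian integration by parts shows that the limiting array satisfies
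$$E\big[\nabla\xi(R_{12})(I-R_{12}^2)-2\nabla\xi(R_{13})(R_{32}-R_{31}R_{12})-R_{12}\ \big|\ R_{12}\big]=0 .$$

Write $Q,A$ for $Q^M,A^M$, and take $\hat A(1)=I-\int AQ$. We have $2E[(AQ)(T_{13})\mid T_{12}=u]=(AQ)(u)+\int AQ$. Together with (5), this shows that the expression above has conditional expectation $-\Omega'(u)$ given $T_{12}=u$. By (12), $\Omega'$ is constant on intervals where $Q$ is constant, so it is a function of $Q(u)$. Hence $\Omega'=0$ almost everywhere. Since $\Omega(1)=I$, the paths are dual.

**End of the proof.** By Helly's theorem, $Q^M\to Q$ in $L^1$ along a subsequence of $M\to\infty$. The path $A=\nabla\xi(Q)$ is dual to $Q$, and $Q\preceq(1-c)I$ by (i).

Approximate $Q$ by step paths $Q'\preceq(1-c)I$. By (ii), (iii) and Helly's theorem, $A^{Q'}\to A$ in $L^1$. In (11), replace $(Q^M,A^M)$ by $(Q',A^{Q'})$, using the uniform Lipschitz bound on $\Psi_M$. Letting $M\to\infty$ and applying Proposition 7, we obtain $\liminf F_N\ge\mathcal P(Q')-o(1)$ as $Q'\to Q$. This proves Proposition 6. ∎

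### A.6 Passage to the maximum

Let $F_N(\beta)$ and $\mathcal P_\beta$ correspond to the field $\beta H_N$. A ball of radius $\sqrt N/\beta$ has $P_N$-measure at least $(C\beta)^{-kN}$. Dudley's bound on the modulus of continuity then gives
$$N^{-1}E\max H_N=F_N(\beta)/\beta+O(\beta^{-1}\log\beta),$$
uniformly in $N$. We must show that $\beta^{-1}\inf\mathcal P_\beta\to\mathcal E(f)$.

Given a scheme, take $u_j=m_j/\beta$ and the values $JQ_jJ$, where $J=(I-L_r/\beta)^{1/2}$. For this step path, $\mathcal P_\beta/\beta\to\mathcal Q_f$.

Conversely, take a step path with $D_r\succeq(1+2\beta^2\|\Gamma\|_{op})^{-1}I$. Form the scheme with $m_j=\beta u_j$ for $j\le r+1$, $Q_{r+1}=I$ and $L_{r+1}=I/\beta$. Then $L_j=\beta D_j+I/\beta$ for $j\le r$. Adding a positive multiple of $I$ decreases the determinant ratios. Hence $\mathcal Q_f\le\mathcal P_\beta/\beta+O(\beta^{-1}\log\beta)$, uniformly over these paths. This proves the theorem for polynomial $\xi$.

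In general, let $f_l$ be the Hermite component of degree $l$, and put $f^{(m)}=\sum_{l\le m}f_l$. We have $\|(f_l)_U-(f_l)_{U'}\|\le l\|f_l\|\,|U-U'|$. By Dudley's bound, the expected supremum associated with $f-f^{(m)}$ is at most
$$C\sqrt N\Big(\sum_{l>m}l^2\|f_l\|^2\Big)^{1/2},$$
and the sum tends to zero as $m\to\infty$.

It remains to check that $\mathcal E(f^{(m)})\to\mathcal E(f)$. Diagonalizing $Q^{\otimes l}$ gives, for $0\preceq Q\preceq I$,
$$l^{-1}\Gamma_{f_l}\cdot(I-Q)\le\xi_{f_l}(I)-\xi_{f_l}(Q)\le\Gamma_{f_l}\cdot(I-Q).$$
Fix $l_0$ such that $\Gamma_{f^{(l_0)}}$ and $\Gamma_f$ have the same kernel. Then $\Gamma_f-\Gamma_{f^{(m)}}\preceq\epsilon_m\Gamma_{f^{(l_0)}}$ with $\epsilon_m\to0$. For $m\ge l_0$ and every scheme, it follows that
$$\mathcal Q_{f^{(m)}}\le\mathcal Q_f\le(1+l_0\epsilon_m)\,\mathcal Q_{f^{(m)}}.\qquad∎$$

## Appendix B : Proof of Theorem 3

Write $z=(\zeta,G)\in\mathbb R^{2k+1}$. The law $\mu$ is sub-Gaussian and has a density bounded below by $ce^{-C|z|^2}$. Differentiating the logarithms of the numerator and denominator of $g_\phi$ gives
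$$|\ell_\phi-\ell_{\phi'}|\le C|\phi-\phi'|(1+|z|^2),\qquad|\nabla_z\ell_\phi|\le C(1+|z|).\tag{13}$$
Let $\Phi^0=\{\phi\in\Phi_{2k}:\ell_\phi=0\}$. By compactness, $\operatorname{dist}(\phi,\Phi^0)\to0$ as $\|\ell_\phi\|\to0$.

We replace linear independence assumptions by analyticity, in the spirit of Watanabe [25]. The tool is the curve selection lemma [15]: every point in the closure of a semianalytic set is the endpoint of an analytic curve that otherwise lies in the set.

**Proposition 9** *For all $\epsilon>0$ and $m\in\mathbb N$, there are $\rho_0,C>0$ such that, whenever $\|\ell_\phi\|\le\rho_0$,*
$$|\partial^\alpha\ell_\phi(z)|\le C\|\ell_\phi\|\,e^{\epsilon|z|^2}\qquad(|\alpha|\le m).\tag{14}$$
*Every $s\in\mathcal D$ is the limit of $\ell_\phi/\|\ell_\phi\|$ along a continuous curve in $\Phi_{2k}$ ending in $\Phi^0$.*

In particular, as $\|\ell_\phi\|\to0$, the normalized scores have subsequences that converge in $L^4(\mu)$, and locally with all derivatives. Any nonzero pointwise limit of positive multiples of $\ell_\phi$ is therefore a positive multiple of an element of $\mathcal D$.

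**Proof.** Fix $\phi^*\in\Phi^0$ and a small $\epsilon'>0$. Let $Z_\phi$ be the softmax denominator, let $g_j$ be the expert densities, and put
$$n_\phi=Z_\phi(e^{\ell_\phi}-1)=\sum_je^{a_j+\nu_j^Tx}(g_j/g^0-1).$$
At $\phi^*$ we have $g_j/g^0\le1/\pi_j\le Ce^{C|z|}$. The derivatives of $\log g^0$ grow polynomially. Hence, for complex $\phi$ near $\phi^*$, any fixed derivative of $n_\phi$ in $z$ is $O(e^{\epsilon'|z|^2})$. The map $\phi\mapsto n_\phi$ is thus analytic with values in the Hilbert space
$$\mathcal H=\{f:e^{-2\epsilon'|z|^2}f\in H^{m+k+1}(\mathbb R^{2k+1})\}.$$

Let $\|f\|_w^2=\int f^2e^{-\Lambda|z|^2}dz$, with $\Lambda$ a large constant. This is a continuous norm on $\mathcal H$, and $\|n_\phi\|_w\le C\|\ell_\phi\|$ by (13). We claim that $\|n_\phi\|_{\mathcal H}\le C\|n_\phi\|_w$ near $\phi^*$. Otherwise, $(\phi^*,0)$ lies in the closure of the semianalytic set
$$\{(\phi,t):\|n_\phi\|_w^2<t\,\|n_\phi\|_{\mathcal H}^2\}.$$
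Along an analytic curve in this set ending at that point, $n_{\phi(u)}=u^j(b+O(u))$ with $b\ne0$ in $\mathcal H$. The ratio of the two norms then has a positive limit while $t\to0$, a contradiction.

Sobolev embedding now gives $|\partial^\alpha n_\phi|\le C\|\ell_\phi\|e^{3\epsilon'|z|^2}$. We have $\ell_\phi=\log(1+n_\phi/Z_\phi)$, and $e^{|\ell_\phi|}\le Ce^{\epsilon'|z|^2}$ near $\phi^*$ by (13). The derivatives of $1/Z_\phi$ are $O(e^{C|z|})$. The chain rule gives (14) near $\phi^*$ if $\epsilon'$ is small enough. Finitely many such neighborhoods cover $\Phi^0$.

Finally, let $s\in\mathcal D$ be obtained along a sequence tending to $\phi^*$, and put $n_*=Z_{\phi^*}s$. Apply curve selection at $(\phi^*,0)$ to
$$\{(\phi,t)\in\Phi_{2k}\times(0,1):(n_\phi,n_*)_w>(1-t)\|n_\phi\|_w\|n_*\|_w\}.$$
Along the resulting curve, every limit of the normalized scores is a positive multiple of $s$ with norm one. It therefore equals $s$. ∎

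Since $Ee^{\ell_\phi}=1$, (13) and (14) give
$$E\ell_\phi=-\tfrac12\|\ell_\phi\|^2+O(\|\ell_\phi\|^3).\tag{15}$$
By compactness, $E\ell_\phi\le-c\|\ell_\phi\|^2$ on all of $\Phi_{2k}$.

**Localization.** Let $\mathbb G_n$ be the empirical process, and let $\mathsf H$ denote metric entropy. The sub-exponential Orlicz norm is denoted by $\psi_1$. For $q\geq3$, the Cauchy–Schwarz inequality gives $E|f|^q\le\|f\|_4^2(Cq\|f\|_{\psi_1})^{q-2}$. Bernstein's inequality and chaining with two distances [24, Chapter 2] then yield, for a class $\mathcal F$ containing $0$,
$$E\sup_{f\in\mathcal F}\sqrt n\,|\mathbb G_nf|\le C\sqrt n\int_0^\infty\sqrt{\mathsf H(u,\mathcal F,L^4)}\,du+C\int_0^\infty\mathsf H(u,\mathcal F,\psi_1)\,du.\tag{16}$$

Take $m=3(2k+1)$ and $\epsilon$ small in (14). Let $\mathcal C$ be the class of functions whose derivatives up to order $m$ are bounded by $Ce^{\epsilon|z|^2}$. Then $\mathsf H(u,\mathcal C,L^4(\mu))\le C/u$. To see this, truncate at radius $C\sqrt{\log(1/u)}$ and use the classical entropy bound for $C^m$ balls.

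For $f\in\mathcal C$, the mean value theorem gives $\|f_U-f_{U'}\|_4\le C|U-U'|$. Also, $\mathcal U_N$ has entropy at most $Cd\log(C/u)$. For $\rho\le\rho_0$, the class $\mathcal F_\rho=\{(\ell_\phi)_U:\|\ell_\phi\|\le\rho\}$ therefore has $L^4$-radius $O(\rho)$, and
$$\mathsf H(u\rho,\mathcal F_\rho,L^4)\le C/u+Cd\log(C/u).$$
For every $\rho$, its $\psi_1$-entropy is at most $Cd\log(C/u)$, by (13). Its $\psi_1$-radius is bounded and tends to zero with $\rho$.

Thus the right side of (16) for $\mathcal F_\rho$ is at most $C(\rho\sqrt{nd}+d)$, for all $\rho$. Apply Markov's inequality on dyadic shells and use $E\ell_\phi\le-c\|\ell_\phi\|^2$. For $T\ge1$, with probability at least $1-C/T$, the supremum in (1) may be restricted to
$$\|\ell_\phi\|\le\rho_n:=T\sqrt{d/n}.$$
If $\mathcal D$ is empty, this already proves the theorem.

**Gaussian approximation.** We show that, for smooth $f$ with compact support,
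$$d^{-1/2}\sup_U\mathbb G_nf_U\ \xrightarrow{\ P\ }\ \mathcal E(f).\tag{17}$$
By bounded differences, the supremum has bounded variance, so it suffices to consider its mean. Both $\mathbb G_nf_U$ and its Gaussian counterpart have sub-Gaussian increments of size $C|U-U'|$. Restricting them to a $\delta$-net changes the expected suprema by at most $C\sqrt{\delta d}$.

On the net, replace the maximum by $\beta^{-1}\log\sum_U\exp(\beta\,\cdot)$, with $\beta=b\sqrt d$. The error is at most $C_\delta\sqrt d/b$. Next, replace the $n$ centered summands one at a time by Gaussian processes with the same covariance.

Put $\tau=\beta/\sqrt n$, which tends to zero. For a summand $\eta$ of either kind, and an independent probability $\langle\cdot\rangle$ on the net,
$$E\log\langle e^{\tau\eta}\rangle=\tfrac12\tau^2E\big(\langle\eta^2\rangle-\langle\eta\rangle^2\big)+O(\tau^3).$$
Indeed, the third derivative in $\tau$ is bounded by $8\langle|\eta|^3e^{\tau\eta}\rangle\langle e^{-\tau\eta}\rangle$, which has bounded mean. The total replacement error is $O(n\tau^3/\beta)=o(\sqrt d)$. Theorem 1 gives (17) on letting $n\to\infty$, then $b\to\infty$, then $\delta\to0$.

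**The limit.** By (3) and (14), $\gamma_p$ is finite. Take $T>\sqrt{\gamma_p}$ and $\delta>0$. Choose a finite $\delta$-net $s_1,\dots,s_J$ of $\mathcal D$ in $L^4(\mu)$, with $\mathcal E(s_1)\ge\sqrt{\gamma_p}-\delta$.

Multiply each $s_i$ by a smooth cutoff to obtain $f_i\in C\,\mathcal C$ with compact support, such that
$$\|f_i-s_i\|_4\le\delta,\qquad|\mathcal E(f_i)-\mathcal E(s_i)|\le\delta .$$
The last condition can be met because Theorem 1 and the Dudley bound in A.6 make $\mathcal E$ Lipschitz for the second-order Gaussian Sobolev norm.

For large $n$, whenever $0<\|\ell_\phi\|\le\rho_n$, the normalized score is within $3\delta$ of some $f_i$ in $L^4$. Consider all the corresponding remainders $(\ell_\phi-\|\ell_\phi\|f_i)_U$. They satisfy the preceding entropy bounds, up to an additive constant depending on $\delta$. Their $L^4$-radius is at most $3\delta\rho_n$, and their $\psi_1$-radius tends to zero. For this class, the right side of (16) is at most $CT\sqrt\delta\,d+o(d)$.

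Write $\|\ell_\phi\|=t\sqrt{d/n}$. By (15) and (17), uniformly in $t\le T$,
$$\frac1d\sup_U\sum_{l=1}^n\ell_\phi(\zeta_l,U^TX''_l)=t\,\mathcal E(s_i)-\frac{t^2}2+O_P(T\sqrt\delta)+o_P(1).$$
The main term is at most $\gamma_p/2$. On the curve of Proposition 9 leading to $s_1$, every fixed $t\in(0,T]$ is attained for large $n$. This gives the matching lower bound. Let $\delta\to0$, then $T\to\infty$. ∎

## Appendix C : Proofs of Theorem 4 and Corollary 5

Let $g_i^0$ be the true expert densities and put $\tau_i=\pi_i^0(g_i^0/g^0-1)$. We differentiate $\tau_i$ in the parameters $(a,b,v)$ of expert $i$, keeping the denominators $Z^0$ and $g^0$ fixed. Then $\partial_a\tau_i=\tau_i$ and $\partial_b^2\tau_i=2\partial_v\tau_i$. Let $\nabla\tau_i$ and $\nabla^2\tau_i$ be the gradient and Hessian in $(a,b)$.

Distinct Gaussian densities and their derivatives are linearly independent. Consequently, whichever expert is labeled 1,
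$$\{\tau_i\}_{i\ge2},\quad\{\partial_b\tau_i\}_{i\ge1},\quad\{\partial_b^2\tau_i\}_{i\ge1}\qquad\text{are linearly independent.}\tag{18}$$
Assume $p_0\le p<2p_0$. Put $k_1=2p_0-1$ and $k_2=2(p-p_0)$. We prove that $\gamma_p=k_1+2k_2$.

**Upper bound.** Let $s\in\mathcal D$ be obtained along a sequence $\phi\to\phi^*\in\Phi^0$. All gates are positive, so each expert of $\phi^*$ equals a true expert. The group $C_i$ of copies of expert $i$ has total gate $\pi_i^0$. Since $p<2p_0$, one group, say $C_1$, is a singleton.

Add a common affine function to the logits, so that this expert has its true logit throughout the sequence. This does not change $\ell_\phi$. Linear independence of exponentials shows that, in the limit, the logit of each $j\in C_i$ is the true $i$th logit plus a constant $\log w_j$.

Let $B_j$ be the $k\times2$ matrix whose columns are the components of $\nu_j$ and $\theta_j$ along $G$. Then $B_j\to0$, and the first column vanishes for the singleton. At $G=0$ and fixed $\zeta$, the gradient and the Laplacian of $n_\phi/Z^0$ in $G$ are
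$$\sum_i\sum_{j\in C_i}w_jB_j\big(\nabla\tau_i+o(1)\big),\qquad\sum_i\sum_{j\in C_i}w_j\operatorname{tr}\big[B_j^TB_j\big(\nabla^2\tau_i+o(1)\big)\big].$$
Both are $O(\|\ell_\phi\|)$, by (14). The second expression and (18) give $\max_j|B_j|^2=O(\|\ell_\phi\|)$. Along a subsequence, $B_j/\|\ell_\phi\|^{1/2}\to\bar B_j$. The first expression and (18) then give $\sum_{j\in C_i}w_j\bar B_j=0$ for each $i$.

The function $\ell_\phi$ depends on $G$ only through the $B_j^TG$. Passing to a further subsequence, we obtain three facts.

- The third derivatives of $\ell_\phi$ in $G$ are locally $O(\|\ell_\phi\|^{3/2})$. So $s$ has degree at most two in $G$.
- The gradient of $s$ lies in a fixed space $E_1$ of dimension $2p-1=k_1+k_2$. This space is a limit of spaces containing the columns of the $B_j$.
- The Hessian of $s$ has its range in the span $E_2\subset E_1$ of the columns of the $\bar B_j$, and $\dim E_2\le k_2$.

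Let $s_1,s_2$ be the Hermite components of $s$ of degrees one and two. Then $\Gamma_s=\Gamma_{s_1}+\Gamma_{s_2}$, with $\operatorname{tr}\Gamma_{s_l}=l\|s_l\|^2$ and $\Gamma_{s_l}$ supported on $E_l$. On $E_1$, let $\Pi$ be the identity plus the orthogonal projection onto $E_2$. By (3) and the Cauchy–Schwarz inequality,
$$\mathcal E(s)^2\le\operatorname{tr}\Pi\ \operatorname{tr}(\Pi^{-1}\Gamma_s)\le(k_1+2k_2)\big(\|s_1\|^2+\|s_2\|^2\big)\le k_1+2k_2 .$$

**Lower bound.** By (18), the functions $\tau_i$, $i\ge2$, and $\partial_b\tau_i$, $i\geq1$, span a space with an orthonormal basis $\psi_1,\dots,\psi_{k_1}$. Suitable changes of order $t$ in the slopes give $\ell_\phi=t\sum_{l\le k_1}\psi_lG_l+o(t)$ pointwise.

If $q=p-p_0>0$, then $p_0\ge2$. Put $H=\nabla^2\tau_2$. By (18), $E\operatorname{tr}(HSHS)\ge c|S|^2$ for $2\times2$ matrices $S\succeq0$. The function
$$E\operatorname{tr}(HSHS)-8\log\det S$$
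therefore has a minimizer $S\succ0$. Stationarity shows that $A_0=S^{1/2}HS^{1/2}$ satisfies $EA_0^2=4I$.

Split expert 2 into $q+1$ equal copies. Choose $e_0,\dots,e_q\in\mathbb R^q$ with empirical mean zero and empirical covariance $I$. Choose also $q$ disjoint pairs $G^{(l)}$ of unused coordinates of $G$. Through its slopes, shift the logit and the mean of copy $j$ by the vector
$$\sqrt t\,\sum_{l=1}^qe_{jl}\,S^{1/2}G^{(l)} .$$
The terms of order $\sqrt t$ cancel. The term of order $t$ in $\ell_\phi$ is $\frac t2\sum_lG^{(l)T}A_0G^{(l)}$. Its mean over $G$ is a combination of $\partial_a\tau_2$, $\partial_b\tau_2$ and $\partial_v\tau_2$. We remove it by changing $(a,b,v)$ by $O(t)$ in all the copies. These moves are admissible under H-3.

Thus $f/\|f\|\in\mathcal D$, where
$$f=\sum_{l\le k_1}\psi_lG_l+\frac12\sum_{l\le q}\big(G^{(l)T}A_0G^{(l)}-\operatorname{tr}A_0\big),\qquad\|f\|^2=k_1+2k_2 .$$
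Drop the remaining coordinate of $G$. Then $\Gamma_f=\Lambda^2$ with $\Lambda=I_{k_1}\oplus2I_{k_2}$. Let $Q',Q''$ be the corresponding diagonal blocks of $Q$, and let $A=A_0\oplus\dots\oplus A_0$. We have
$$\xi_f(Q)=\operatorname{tr}Q'+\tfrac12E\operatorname{tr}(AQ''AQ'')\le\operatorname{tr}Q'+2\operatorname{tr}Q''^2 .$$
It follows that $\delta_\Lambda(Q)\ge\frac12\operatorname{tr}\big((I-Q')^2\big)\ge0$. By (4), $\mathcal E(f)\ge k_1+2k_2$, so $\mathcal E(f/\|f\|)^2\ge k_1+2k_2$.

This proves the first part of Theorem 4. For $p_0=1$ it gives $\gamma_1=1$, and Section 2.2 gives $\gamma_2>5$. ∎

**Proof of Corollary 5.** For $p<p_0$, use the reduction (1) with $k=2p_0$. The reduced parameter set is compact and does not contain $g^0$, so $E\ell_\phi\le-c<0$ on it. By (13) and (16), the centered log-likelihood ratios are uniformly $O_P(\sqrt{nd})$. These orders are therefore rejected whenever $c_nd=o(n)$.

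For $p>p_0$, Theorem 3 shows that the criterion exceeds its value at $p_0$ by
$$\tfrac d2\big(\gamma_p-\gamma_{p_0}+o_P(1)\big)-c_n(2d+3)(p-p_0).$$
This gives the threshold $c^*$. Its values follow from Theorem 4. ∎
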